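\documentclass[12pt,journal]{IEEEtran}
\usepackage{amsfonts,amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{thrm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\onecolumn
\title{Exponential or Polynomial: Optimal Learning Rates for Distributed Stochastic Optimization with Heterogeneous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of users minimizes a time average cost under constraints on time average penalties. The distribution of the state is unknown, and each user has only its own delayed and noisy record of the last $w$ states. Earlier analyses give all users the same record, and obtain estimation errors of order $1/\sqrt{w}$ or $\exp\{-cw\}$. We determine the best possible dependence on $w$ for every finite problem, in the neighborhood of almost every state distribution. The optimality gap is either exponentially small or of order $w^{-\kappa/2}$, up to a factor $(\log w)^{(\kappa-1)/2}$. The integer $\kappa$ is determined by the solutions of a linear program and by the G\'acs--K\"orner common information of groups of users. Every positive integer occurs, and one algorithm attains all the rates. The result covers every two-user feedback channel that lets each user identify the distribution, and any number of users served by independently lossy multicast links. On a heavily loaded collision channel, any positive rate of independent feedback loss turns an exponentially small gap into $\Theta(1/\sqrt{w})$. For non-stationary states we obtain high probability bounds with no mixing condition, and a similar separation between policies of unlimited memory.
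\end{abstract}

\section{Introduction}\label{sec:intro}
Many scheduling and sensing problems ask for the least time average cost that is compatible with bounds on several time average penalties. When one controller sees the whole state, the Drift-Plus-Penalty (DPP) method solves such problems without knowing the state distribution \cite{neelybook}, and has high probability guarantees \cite{wei}. When each user sees only a part of the state, Neely \cite{neely} showed that it is optimal to choose a joint pure strategy at random, with probabilities given by a Linear Program (\textbf{LP}). The coefficients of the \textbf{LP} depend on the state distribution. Estimating them from a window of $w$ delayed samples adds $O(1/\sqrt{w})$ to the gap of DPP \cite{neely,rager}.

Bharath and Vaishali \cite{source} sought an exponential dependence on $w$. For asymptotically stationary states, they gave a Probably Approximately Correct (PAC) bound in which the estimation term is $\exp\{-cw\}$. The bound also has terms that do not vanish with $w$, and it involves a mixing coefficient that is studied further in \cite{journal}. In these works all users receive exactly the same feedback, and \cite{source} names heterogeneous data as a setting in which guarantees are wanted. This leaves a basic question. When can the \emph{whole} gap be exponentially small in $w$, and what is the best rate when it cannot? We answer this question for a broad class of heterogeneous feedback channels.

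Parts of the picture are known in other settings. Nacu and Peres \cite{nacu} simulate any analytic function of the bias of a coin from a number of tosses with exponential tails. Such ``Bernoulli factories'' are used in \cite{dughmi} to implement randomized allocations from samples, and they explain why a single decision maker should achieve an exponential rate. For a single decision maker, bounded regret under a nondegeneracy condition is proved in \cite{chen}. The difficulty of agreeing on a bit from correlated observations goes back to G\'acs and K\"orner \cite{gacs} and Witsenhausen \cite{witsenhausen}, whose tensorization argument we adapt. The $1/\sqrt{w}$ price of agreement on independent samples appears in the coin problem of replicable learning \cite{ilps}. Bubeck and Budzinski \cite{bubeck} avoid collisions between two bandit players by placing intermediate assignments between incompatible ones, and Step 4 of our algorithm uses the same idea. Our lower bound counts rounds of facial reduction, as do the error bounds of Sturm \cite{sturm}. To our knowledge, the classification below, the invariant that governs it, and the rates between $1/\sqrt{w}$ and $\exp\{-cw\}$ are new.

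\subsection{Main Contribution of the Paper}
We attach to each state distribution $\pi$ a \emph{height} $\kappa(\pi)$. It is defined from the \textbf{LP} and the feedback channel, with no reference to $w$ or to any algorithm. The results are the following.
\begin{enumerate}
\item For almost every feasible $\pi$, the best gap achievable throughout a small neighborhood of $\pi$ is exponentially small if $\kappa=\infty$. Otherwise it lies between constant multiples of $w^{-\kappa/2}$ and $w^{-\kappa/2}(\log w)^{(\kappa-1)/2}$. A single algorithm, which is not told the neighborhood, attains these rates, and every height $1,2,3,\ldots$ occurs (see Theorem \ref{thm:main}). We assume no Slater condition, and neither uniqueness nor nondegeneracy of the \textbf{LP} solution.
\item For asymptotically stationary states, these gaps are the almost sure long-run errors, and they give PAC bounds with no mixing coefficient and no error floor (see Theorem \ref{thm:pac}).
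\item The separation persists with unlimited memory. If the distribution drifts by $\Delta$ per slot and the \textbf{LP} has a unique solution, the best error per slot is either $O(\Delta\log^2(1/\Delta))$ or $\Theta(\Delta^{1/3})$, according to the height (see Theorem \ref{thm:drift}).
\end{enumerate}
Sec. \ref{sec:model} sets up the model. Sec. \ref{sec:results} defines the height and gives the algorithm and the theorems. Sec. \ref{sec:interp} discusses consequences and an example, and Sec. \ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{System Model}\label{sec:model}
There are $N$ users. In slot $t\in\{0,1,\ldots\}$, user $i$ observes $\omega_i(t)\in\Omega_i$ and takes an action $\alpha_i(t)\in\mathcal{A}_i$. These sets are finite, and $\Omega\triangleq\Omega_1\times\cdots\times\Omega_N$ has at least two elements. The state vectors $\omega(t)$ are independent across slots. The cost $p_0(t)$ and the penalties $p_1(t),\ldots,p_K(t)$ are given by known functions $p_k(\alpha(t),\omega(t))$, which we scale to lie in $[0,1]$.

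A \emph{pure strategy} is a tuple $m=(m_1,\ldots,m_N)$, where $m_i$ belongs to a given set $\mathcal{M}_i$ of maps $\Omega_i\to\mathcal{A}_i$. This is the set of all maps unless some actions are unavailable in some states. Let $F$ be the number of pure strategies, and let $\mathcal{S}\subset\mathbb{R}^F$ be the set of probability vectors on them. We write $e_m$ for the point mass at $m$, and $\theta[A]\triangleq\sum_{m\in A}\theta_m$. For a state distribution $\pi$, let $r_{k,\pi}\in\mathbb{R}^F$ have the entries $\sum_\omega\pi(\omega)p_k(m(\omega),\omega)$, and consider
\begin{equation}
\mathbf{LP}_\pi:\qquad \min_{\theta\in\mathcal{S}}\ r_{0,\pi}\cdot\theta\quad\text{s. t.}\quad r_{k,\pi}\cdot\theta\le c_k,\ k=1,\ldots,K.
\end{equation}
Denote its value by $p^{(opt)}(\pi)$ and its set of solutions by $\mathcal{O}(\pi)$. For i.i.d. states, $p^{(opt)}(\pi)$ is the least time average cost of a distributed scheme that meets the constraints, even if the scheme knows $\pi$ \cite[Theorem 1]{neely}. We measure the quality of $\theta\in\mathcal{S}$ by
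\begin{equation}
\gap(\theta,\pi)\triangleq\max\Big\{0,\ r_{0,\pi}\cdot\theta-p^{(opt)}(\pi),\ \max_{1\le k\le K}(r_{k,\pi}\cdot\theta-c_k)\Big\}.
\end{equation}
Let $\Pi$ be the set of distributions with full support on $\Omega$, and let $\Pi_{\rm feas}\subseteq\Pi$ consist of those for which $\mathbf{LP}_\pi$ is feasible. The set $\Pi$ is open in an affine space of dimension $d=\abs{\Omega}-1$. Integrals and null sets refer to Lebesgue measure on this space, and a \emph{ball} is an open Euclidean ball contained in $\Pi$.

\emph{Feedback.} A known memoryless channel with finite output alphabet turns $\omega(t)$ into a vector $Y(t)=(Y_1(t),\ldots,Y_N(t))$. User $i$ receives only $Y_i(t)$, after a delay $D\ge1$. Let $\mu_\pi$ be the law of $Y(t)$ when $\omega(t)$ has law $\pi$. Its support $R$ is the same for all $\pi\in\Pi$. The common state feedback of \cite{neely,source} is the case $Y_i(t)=\omega(t)$ for all $i$.

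\emph{Policies.} The users share i.i.d. random seeds $U(t)$, independent of the states and the feedback. The seeds are arbitrary, so they can also supply private randomness. A \emph{$w$-window policy} $f$ sets
\begin{equation}\label{eq:policy}
m_i=f_i\big(Y_i(t-D-w+1),\ldots,Y_i(t-D),U(t)\big),\qquad \alpha_i(t)=m_i(\omega_i(t)),
\end{equation}
and plays a fixed strategy until the window is full. Every decision based on the local state, the window and the seed has this form. Let $\theta_f(\pi)\in\mathcal{S}$ be the law of $m$ when the states are i.i.d. with law $\pi$, and let $\gap_f(\pi)\triangleq\gap(\theta_f(\pi),\pi)$.

\textbf{Definition 1:} Let $I$ be a nonempty set of users. A function on $R$ is \emph{common to $I$} if, for each $i\in I$, it can be written as a function of $y_i$ alone. The group $I$ is \emph{informed} if some function common to $I$ has a law under $\mu_\pi$ that determines $\pi$.

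In other words, $I$ is informed if its G\'acs--K\"orner common part identifies $\pi$. A nonempty subset of an informed group is informed.

\textbf{Definition 2:} Two feedback vectors, or two pure strategies, are \emph{adjacent} if the set of users on which they differ is informed. Paths and connected components refer to this adjacency. Let $Z(y)$ be the component of $R$ that contains $y$. Let $L$ be the linear space of vectors $v\in\mathbb{R}^\Omega$ with zero sum such that replacing $\pi$ by $\pi+v$ does not change the law of $Z(Y)$.

The following two assumptions are in force throughout.

\textbf{Assumption 1:} Every single user is informed.

\textbf{Assumption 2:} The function $Z$ is common to all users.

Given \textbf{Assumption 1}, \textbf{Assumption 2} holds in each of the following cases.
\begin{itemize}
\item There are two users and the channel is arbitrary. Two distinct vectors that share one coordinate are then adjacent.
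\item The feedback is common, or the noise makes every vector in the product of the alphabets possible. Then $R$ is connected and $Z$ is constant.
\item Each of several links delivers $\omega(t)$ to its own audience of users, and the links suffer erasures independently, with probabilities in $(0,1)$. The informed groups are the nonempty subsets of audiences. Erasing the links one at a time shows that $R$ is connected. When each user has a link of its own and there are no others, we speak of \emph{independent erasures}.
\end{itemize}
Below, $c$ and $C$ without subscripts are positive constants that may change from line to line. They may depend on the problem, the channel, $D$ and the balls under discussion, but never on $w$ or on a competing policy.

\section{Algorithm and Main Results}\label{sec:results}
We first record that $\gap_f$ governs the sample paths of a window policy, also when the states are non-stationary.

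\begin{thrm}\label{thm:pac}
Let $\omega(\tau)$ have law $\pi_\tau$. Fix $\pi\in\Pi_{\rm feas}$ and a $w$-window policy $f$. With probability at least $1-\gamma$, for all $k=0,\ldots,K$,
\begin{equation}\label{eq:pac}
\abs{\frac1t\sum_{\tau=0}^{t-1}p_k(\tau)-r_{k,\pi}\cdot\theta_f(\pi)}\le\frac{w+D}{t}+\frac{w+1}{t}\sum_{\tau=0}^{t-1}\norm{\pi_\tau-\pi}_1+\sqrt{\frac{w+D}{2t}\log\frac{2(K+1)}{\gamma}}.
\end{equation}
If $\pi_\tau\to\pi$, the time averages converge almost surely, and the largest amount by which their limits exceed $p^{(opt)}(\pi),c_1,\ldots,c_K$ is $\gap_f(\pi)$.
\end{thrm}
\emph{Proof:} See Appendix \ref{app:pac}. $\blacksquare$

It remains to find how small $\gap_f$ can be.

\subsection{The Height of the LP}
The obstacle is that the users cannot move probability between two components of a set of strategies without sometimes leaving that set.

\begin{lemma}\label{lem:coord}
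For each compact subset of $\Pi$ there are $c,C$ such that the following holds for every $n$. Let $\pi_s,\pi_s'$, $s=1,\ldots,n$, lie in this subset, with $\pi_s-\pi_s'\in L$ and $\sum_s\norm{\pi_s-\pi_s'}^2\le c$. Let each user choose $m_i$ as a function of $Y_i(1),\ldots,Y_i(n)$ and a shared seed. Let $\theta$ and $\theta'$ be the laws of $m$ under the state laws $(\pi_s)$ and $(\pi_s')$. Then, for every set $T$ of pure strategies and every component $A$ of $T$,
\begin{equation}\label{eq:coord}
\abs{\theta[A]-\theta'[A]}\le C\big(\theta[T^c]+\theta'[T^c]\big).
\end{equation}
\end{lemma}
\emph{Proof:} See Appendix \ref{app:coord}. $\blacksquare$

This suggests looking for optimal solutions whose component masses do not vary along $L$.

\textbf{Definition 3:} A \emph{selection} on a ball $B$ is a real analytic map $\theta$ with $\theta(\pi)\in\mathcal{O}(\pi)$ for all $\pi\in B$, whose support $T(\theta)$ does not depend on $\pi$. A selection $\theta'$ \emph{rests on} $\theta$ if $T(\theta')\subseteq T(\theta)$ and
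\[
\theta'(\pi)[A]=\theta'(\pi')[A]\quad\text{for every component $A$ of $T(\theta)$ and all }\pi,\pi'\in B\text{ with }\pi-\pi'\in L.
\]
A \emph{ladder of height $J$} is a sequence of selections $\theta^1,\ldots,\theta^J$ in which each $\theta^j$, $j\ge2$, rests on $\theta^{j-1}$. The \emph{height} $\kappa(\pi)$ is the supremum of the heights of ladders on balls around $\pi$.

The supports along a ladder decrease, so in a ladder higher than $F$ two consecutive supports coincide. Thus either $\kappa(\pi)\le F$, or some selection rests on itself and $\kappa(\pi)=\infty$.

Informally, following one selection costs $w^{-1/2}$ in miscoordination. If the selection rests on another, the users can instead pass through intermediate strategies. These are absorbed into the lower selection, which needs only a weight of about $w^{-1/2}$. Each rung therefore gains about a factor $w^{-1/2}$.

\subsection{The Ladder Algorithm}
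The algorithm needs estimators that are both concentrated and almost unbiased. The next lemma is in the spirit of \cite{nacu} and of Taylor series bias correction \cite{jiao}.

\begin{lemma}\label{lem:est}
Let $\varphi$ be real analytic near $0\in\mathbb{R}^d$. Let $\xi_1,\ldots,\xi_w$ be i.i.d. vectors in a given bounded set, with unknown mean $x$. There are estimators $\hat\varphi(\xi_1,\ldots,\xi_w)$ with $\abs{\hat\varphi}\le C$ such that, for all $x$ in a fixed neighborhood of $0$ and all $s>0$,
\begin{equation}
\abs{\mathbb{E}\hat\varphi-\varphi(x)}\le Ce^{-cw},\qquad\Pr\{\abs{\hat\varphi-\varphi(x)}\ge s\}\le Ce^{-cws^2}.
\end{equation}
\end{lemma}
\emph{Proof:} See Appendix \ref{app:est}. $\blacksquare$

Fix $\pi_0$, and let $\sigma\pi$ be the orthogonal projection of $\pi$ onto $\pi_0+L^\perp$. For an informed group $I$, the law of its common function is an injective affine function of $\pi$. Applying a left inverse to the point mass at the observed value gives a bounded vector, common to $I$, with mean $\pi-\pi_0$. Hence all members of $I$ can compute the \emph{same} estimate, as in Lemma \ref{lem:est}, of any analytic function of $\pi$ near $\pi_0$. In the same way, by \textbf{Assumption 2}, all users can compute from $Z$ the same estimate of any analytic function of $\sigma\pi$. The estimates in the algorithm are of these two kinds.

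Let $\theta^1,\ldots,\theta^J$ be a ladder on a ball centered at $\pi_0$, with supports $T_j$. Let $\eta$ be the least nonzero entry of the vectors $\theta^j(\pi_0)$, divided by $4F^2$. The vector $\theta^j(\pi)-\theta^j(\sigma\pi)$ is supported on $T_j$ and sums to zero. For $j\ge2$ it sums to zero on each component of $T_{j-1}$. Therefore
\begin{equation}\label{eq:decomp}
\theta^j(\pi)=\theta^j(\sigma\pi)+\eta\sum_{g=(m,m')\in G_j}\varphi_g(\pi)(e_m-e_{m'}),
\end{equation}
where $G_j$ is a set of fewer than $F$ pairs from $T_j$, and each $\varphi_g$ is analytic with $\varphi_g(\pi_0)=0$. For $j\ge2$, each pair can be taken within one component of $T_{j-1}$, and we fix a simple path $m=m^0,m^1,\ldots,m^n=m'$ in $T_{j-1}$. Pairs of different levels are regarded as different. Put $\nu_g\triangleq\sum_{s=1}^{n-1}(e_{m^s}-e_{m'})$ for $j\ge2$, and $\nu_g\triangleq0$ for $j=1$. With $G_{J+1}$ empty, define
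\begin{equation}\label{eq:psi}
\psi^j(\pi)\triangleq\theta^j(\sigma\pi)-\eta\sum_{(m,m')\in G_j}\frac{e_m+e_{m'}}2-\eta\sum_{g\in G_{j+1}}\nu_g .
\end{equation}
This vector depends only on $\sigma\pi$, vanishes outside $T_j$, and has total mass $1-\eta\abs{G_j}$. By the choice of $\eta$, it is positive on $T_j$ for $\pi$ near $\pi_0$.

\begin{itemize}
\item \textbf{Algorithm:} Fix $0<h\le1/(4F)$, and do the following in each slot.
\begin{itemize}
\item \textbf{Step 1:} From the seed, draw a level $j\in\{1,\ldots,J\}$ with probability $a_j$ proportional to $h^{J-j}$. Then draw each pair of $G_j$ with probability $\eta$, and no pair with the remaining probability. Also draw an independent uniform $V\in[0,1]$.
\item \textbf{Step 2 (no pair):} All users estimate $\psi^j(\pi)$ from $Z$. They estimate all but one of its entries in $T_j$ and obtain the last from the total mass. If an entry is negative, they use $\psi^j(\pi_0)$ instead. Using $V$, they draw one pure strategy with probabilities proportional to this vector.
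\item \textbf{Step 3 (pair $g=(m,m')$, $j=1$):} User $i$ computes its own estimate $\hat\varphi$ of $\varphi_g(\pi)$. It plays $m_i$ if $V\le1/2+\hat\varphi$, and $m_i'$ otherwise.
\item \textbf{Step 4 (pair $g$, $j\ge2$):} For $s=1,\ldots,n$, let $I_s$ be the informed group on which $m^{s-1}$ and $m^s$ differ. Its members compute a common estimate $\hat\varphi_s$ of $\varphi_g(\pi)$, and set $\tau_s=1/2+\hat\varphi_s+(s-1)h$. User $i$ plays $m_i^s$ for the largest $s$ such that $i\in I_s$ and $V>\tau_s$. If there is no such $s$, it plays $m_i^0$.
\end{itemize}
\end{itemize}
For a selection that rests on itself, we use a simpler variant. Take $J=1$ and $h=1/(4F)$, and choose the pairs in \eqref{eq:decomp} within components of $T_1$. Join them by paths in $T_1$, define $\nu_g$ from these paths, and use Step 4 in place of Step 3. The last term of \eqref{eq:psi} is replaced by $-\eta h\sum_{g\in G_1}\nu_g$.

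The algorithm is designed for a neighborhood of $\pi_0$. To make it global, we cut the feasible distributions into small cubes, and each user runs the algorithm of the cube that contains its own empirical estimate of $\pi$. The following is the main result.

\begin{thrm}\label{thm:main}
Under \textbf{Assumptions 1--2}, there are $w$-window policies $f_w$, $w\ge2$, and an open set $\Pi^*\subseteq\Pi_{\rm feas}$ with $\Pi_{\rm feas}\setminus\Pi^*$ null, with the following properties. Every point of $\Pi^*$ is the center of a ball $B_0$ on which the height is a constant $\kappa\in\{1,\ldots,F\}\cup\{\infty\}$, and on which Parts A and B hold.
\begin{itemize}
\item \textbf{Part A:} For all $\pi\in B_0$ and $w\ge2$,
\begin{equation}\label{eq:upper}
\gap_{f_w}(\pi)\le\begin{cases}Ce^{-cw},&\kappa=\infty,\\ Cw^{-\kappa/2}(\log w)^{(\kappa-1)/2},&\kappa<\infty.\end{cases}
\end{equation}
\item \textbf{Part B:} If $\kappa<\infty$, then for every ball $B\subseteq B_0$ there is $c>0$ such that, for all $w\ge1$, every $w$-window policy $f$ satisfies
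\begin{equation}\label{eq:lower}
\int_B\gap_f(\pi)\,d\pi\ge c\,w^{-\kappa/2}.
\end{equation}
\item \textbf{Part C:} For every integer $J\ge1$ there is a three-user problem with $\abs{\Omega}=2$ whose height under independent erasures is $J$ at every $\pi\in\Pi$.
\end{itemize}
\end{thrm}
\emph{Proof:} See Appendix \ref{app:main}. $\blacksquare$

\subsection{Drifting States and Unlimited Memory}
A \emph{causal policy} lets $m_i$ depend on $t$, on a shared seed, and on all of $Y_i(0),\ldots,Y_i(t-D)$. Let $\theta_t$ be the law of the strategy that it plays in slot $t$. For a ball $B$, define
\begin{equation}
\mathcal{E}_B(\Delta)\triangleq\inf_{\text{causal policies}}\ \limsup_{t\to\infty}\ \sup_{(\pi_s)}\ \gap(\theta_t,\pi_t),
\end{equation}
where the supremum is over sequences of state laws in $B$ with $\norm{\pi_{s+1}-\pi_s}\le\Delta$ for all $s$.

\begin{thrm}\label{thm:drift}
Let $\pi_0\in\Pi^*$, and let $B$ be a sufficiently small ball centered at $\pi_0$. The following holds for all sufficiently small $\Delta>0$, with constants independent of $\Delta$.
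\begin{itemize}
\item \textbf{Part A:} If $\kappa(\pi_0)=\infty$, then $\mathcal{E}_B(\Delta)\le C\Delta\log^2(1/\Delta)$.
\item \textbf{Part B:} If $\kappa(\pi_0)<\infty$ and $\mathbf{LP}_{\pi_0}$ has a unique solution, then $\kappa(\pi_0)=1$ and $c\Delta^{1/3}\le\mathcal{E}_B(\Delta)\le C\Delta^{1/3}$.
\end{itemize}
\end{thrm}
\emph{Proof:} See Appendix \ref{app:drift}. $\blacksquare$

\section{Interpretation and an Example}\label{sec:interp}
The following remarks concern distributions in $\Pi^*$.
\begin{itemize}
\item With common feedback, any two strategies are adjacent, so $\kappa=\infty$. This gives the exponential dependence sought in \cite{source}, now for the whole gap. A window $w=O(\log(1/\epsilon))$ suffices for error $\epsilon$. By \eqref{eq:pac}, the waiting time for i.i.d. states is then $O(\epsilon^{-2}\log(1/\epsilon)\log(2(K+1)/\gamma))$.
\item A finite height needs constraints as well as heterogeneous feedback. If $K=0$, one pure strategy in the support of a selection is itself a selection, and it rests on itself.
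\item A finite height also needs interaction between the users. Suppose that each $p_k$ is a sum of terms involving one action each, as in the simulation of \cite{source}. The product of the marginals of a selection is then a selection. Its support is a product set, hence connected, so $\kappa=\infty$.
\item If the \textbf{LP} has a unique solution, only the two rates contrasted in \cite{source} occur. The gap is exponential if the masses of the components of the optimal support depend locally only on the law of $Z$. Otherwise it is $\Theta(1/\sqrt{w})$.
\item For i.i.d. states, the decision of a causal policy in a uniformly random slot $\tau<t$ is a $t$-window policy. So if $\kappa=1$, every causal policy needs $t=\Omega(\epsilon^{-2})$ to bring its expected time averages within $\epsilon$ of their targets throughout a ball. Running $f_w$ on the whole available past matches this. If $\kappa\ge3$, the bounds \eqref{eq:upper} are summable and $t=O(1/\epsilon)$ suffices.
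\item The cube root in Theorem \ref{thm:drift} is familiar as a worst-case rate under drift \cite{besbes}. Here it holds on open sets of distributions on which common feedback would give a nearly linear rate.
\end{itemize}

\subsection{A Collision Channel}
Two users share a channel. User $i$ has a packet when $\omega_i=1$, and its strategy is either to send the packet ($m_i=1$) or to drop it ($m_i=0$). A packet gets through if it is the only one sent. We maximize the throughput of user 2 while guaranteeing throughput $q$ to user 1. Let $x_i=\Pr\{\omega_i=1\}$ and $x_{12}=\Pr\{\omega_1=\omega_2=1\}$, and assume $0<q<x_1$. The strategies $(1,0)$, $(0,1)$ and $(1,1)$ give the throughput pairs $(x_1,0)$, $(0,x_2)$ and $(x_1-x_{12},x_2-x_{12})$. Define the load $\Lambda=x_{12}/x_1+x_{12}/x_2$, which equals $x_1+x_2$ for independent arrivals. Let the feedback have independent erasures, with any loss probabilities in $(0,1)$.

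If $\Lambda<1$, the third throughput pair lies above the line through the first two. The optimal solution then mixes $(1,1)$ with one of its neighbors. Hence $\kappa=\infty$ almost everywhere, and the gap is exponentially small despite the losses.

If $\Lambda>1$, the unique solution plays $(1,0)$ with probability $q/x_1$ and $(0,1)$ otherwise. These strategies are not adjacent, and $q/x_1$ varies with $\pi$. Hence $\kappa=1$ and the gap is $\Theta(1/\sqrt{w})$, however rare the losses are. Adding a reliable delayed broadcast of $\omega_1$ makes $Z=\omega_1$ and restores the exponential rate. Adding a reliable broadcast of $\omega_2$ instead leaves $\kappa=1$.

\section{Concluding Remarks}\label{sec:concl}
We showed that the value of a longer window in distributed stochastic optimization is governed by one invariant, the height. Near almost every distribution, the best gap is exponential or has an exponent in $\{1/2,1,3/2,\ldots\}$, and the ladder algorithm attains it.

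Several questions remain. For $2\le\kappa<\infty$ we have not determined the power of $\log w$. The constants depend on the problem and on the neighborhood, and no claim is made about computational efficiency. The feedback in our model concerns only the states. Feedback that reveals actions would let the users signal to each other, and the lower bounds do not cover it. Channels that violate \textbf{Assumption 1} or \textbf{Assumption 2} are also outside the classification.

\appendices
\section{Proof of Theorem \ref{thm:pac}}\label{app:pac}
For $\tau\ge w+D-1$, the variable $p_k(\tau)$ depends only on slot $\tau$ and the $w$ slots of its window. Its mean therefore differs from $r_{k,\pi}\cdot\theta_f(\pi)$ by at most the sum of $\norm{\pi_s-\pi}_1$ over these $w+1$ slots. Each $s$ is counted for at most $w+1$ values of $\tau$. Together with the initial slots, this gives the first two terms of \eqref{eq:pac}.

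The variables $p_k(\tau)$ with $\tau$ in one residue class modulo $w+D$ are independent. H\"older's inequality over the classes and Hoeffding's lemma give
\[
\mathbb{E}\exp\Big\{\lambda\sum_{\tau<t}\big(p_k(\tau)-\mathbb{E}p_k(\tau)\big)\Big\}\le\exp\{\lambda^2(w+D)t/8\}.
\]
So the time average deviates from its mean by more than $\epsilon$ with probability at most $2\exp\{-2t\epsilon^2/(w+D)\}$. A union bound over $k$ proves \eqref{eq:pac}. The last claim follows from the Borel--Cantelli lemma with $\gamma=t^{-2}$. $\blacksquare$

\section{Proof of Lemma \ref{lem:coord}}\label{app:coord}
It suffices to prove \eqref{eq:coord} for each value of the seed, so assume that the users are deterministic.

Let $I_1,\ldots,I_\ell$ be the informed groups. On $L^2(\mu_\pi)$, let $E_j$ be the conditional expectation given $(y_i)_{i\notin I_j}$, and let $E_Z$ be the conditional expectation given $Z$. A function is fixed by every $E_j$ exactly when it agrees on adjacent vectors, that is, when it is a function of $Z$. The operator $Q=E_1\cdots E_\ell$ is the identity on the functions of $Z$ and preserves their orthogonal complement. A product of orthogonal projections preserves the norm of a vector only if each of them fixes it. So $Q$ has norm less than one on the complement, which is finite dimensional. By continuity in $\pi$, this norm is at most some $\lambda<1$ on the given compact set.

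Let $\mathbf{E}_j$, $\mathbf{E}_Z$ and $\mathbf{Q}$ be the tensor products of these operators over the $n$ slots, with laws $\pi_s$. Splitting each factor into the functions of $Z$ and their complement shows that $\mathbf{Q}$ is the identity on the range of $\mathbf{E}_Z$, and has norm at most $\lambda$ on its complement.

Let $g=\mathbf{1}\{m\in A\}$ and $\rho=\theta[T^c]$. Resample all the data of the users in $I_j$, conditionally on the data of the others. The old and new strategies are equal or adjacent. Hence $g$ can change only if one of them is outside $T$, which has probability at most $2\rho$. This probability of change equals $2\norm{g-\mathbf{E}_jg}^2$, so $\norm{g-\mathbf{E}_jg}\le\sqrt\rho$. Telescoping gives $\norm{g-\mathbf{Q}g}\le\ell\sqrt\rho$, and therefore
\[
\norm{g-\mathbf{E}_Zg}\le\norm{g-\mathbf{Q}g}+\norm{\mathbf{Q}(g-\mathbf{E}_Zg)}\le\ell\sqrt\rho+\lambda\norm{g-\mathbf{E}_Zg}.
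\]
Let $q$ and $q'$ be the conditional probabilities of $\{m\in A\}$ given $Z(Y(1)),\ldots,Z(Y(n))$, under the two sequences of laws. Since $\norm{g-\mathbf{E}_Zg}^2=\mathbb{E}[q(1-q)]$, we have shown
\begin{equation}\label{eq:condvar}
\mathbb{E}[q(1-q)]\le C\theta[T^c],\qquad\mathbb{E}[q'(1-q')]\le C\theta'[T^c].
\end{equation}
The two expectations are with respect to the same law, because $\pi_s-\pi_s'\in L$.

Given the values of $Z$, the two laws of the data are product measures. Their $s$-th factors have the same support, have probabilities bounded below on it, and differ by at most $C\norm{\pi_s-\pi_s'}$. The relative entropy is thus at most $C\sum_s\norm{\pi_s-\pi_s'}^2$. For small $c$, Pinsker's inequality gives $\abs{q-q'}\le1/2$. It follows that
\[
\abs{q-q'}\le\min\{q,1-q\}+\min\{q',1-q'\}\le2q(1-q)+2q'(1-q').
\]
The first inequality is clear if $q,q'$ are on the same side of $1/2$. Otherwise the middle expression is $1-\abs{q-q'}\ge1/2$. Taking expectations and using \eqref{eq:condvar} proves the lemma. $\blacksquare$

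\section{Proof of Lemma \ref{lem:est}}\label{app:est}
For $z\in[-1,1]^n$ with mean $\bar z$, let $S_j(z)$ be the average of all products of $j$ entries with distinct indices, and let $S_0=1$. We use a known inequality for these means (see \cite{tao} and the references there):
\begin{equation}\label{eq:sym}
\abs{S_j(z)}\le(5u)^j,\qquad u\triangleq\max\{\abs{\bar z},\sqrt{j/n}\},\quad1\le j\le n.
\end{equation}
To check it, note that $\binom njS_j$ is the coefficient of $\zeta^j$ in $\prod_s(1+\zeta z_s)$. Since $\abs{1+\zeta z_s}^2\le\exp\{2z_s\operatorname{Re}\zeta+\abs{\zeta}^2\}$, the product has modulus at most $e^{3j/2}$ on the circle $\abs{\zeta}=j/(nu)$. Cauchy's estimate and $\binom nj\ge(n/j)^j$ give \eqref{eq:sym}.

After scaling, the samples lie in $[-1/2,1/2]^d$, and we may assume $w\ge d$. Write $\varphi(x)=\sum_\beta\varphi_\beta x^\beta$, and choose $\delta\in(0,1)$ with $H\triangleq\sum_\beta\abs{\varphi_\beta}(2\delta)^{\abs{\beta}}<\infty$. Assume $\norm{x}_\infty\le\delta$. Form $d$ disjoint blocks of $n=\lfloor w/d\rfloor$ samples, and let $z^l$ list the $l$-th coordinates of the samples in block $l$. Define
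\[
\ell=\Big\lfloor\frac{\delta^2n}{100(1+\log(1/\delta))}\Big\rfloor,\qquad\tilde\varphi=\sum_{\abs{\beta}\le\ell}\varphi_\beta\prod_{l=1}^dS_{\beta_l}(z^l).
\]
Then $\abs{\tilde\varphi}\le H\delta^{-\ell}$. The mean of $\tilde\varphi$ is the Taylor polynomial $\varphi_{\le\ell}(x)$, which is within $H2^{-\ell}$ of $\varphi(x)$.

The identity $S_j(z^l)=\sum_i\binom jix_l^{j-i}S_i(z^l-x_l)$ gives
\[
\tilde\varphi-\varphi_{\le\ell}(x)=\sum_{1\le\abs{\beta}\le\ell}b_\beta\prod_{l=1}^dS_{\beta_l}(z^l-x_l),
\]
where the $b_\beta$ are the Taylor coefficients of $\varphi_{\le\ell}$ at $x$. They satisfy $\sum_\beta\abs{b_\beta}\delta^{\abs{\beta}}\le H$. Let $a=\max_l\abs{\bar z^l-x_l}$, so that $\Pr\{a\ge s\}\le2de^{-2ns^2}$ by Hoeffding's inequality. Suppose $a\le\delta/10$. Since also $\sqrt{\ell/n}\le\delta/10$, \eqref{eq:sym} bounds the product in the last display by $5(a+\sqrt{\abs{\beta}/n})(\delta/2)^{\abs{\beta}-1}$. Summing over $\beta$ gives
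\[
\abs{\tilde\varphi-\varphi_{\le\ell}(x)}\le(10H/\delta)(a+n^{-1/2}),
\]
and in particular $\abs{\tilde\varphi}\le12H/\delta$.

Let $\hat\varphi$ be $\tilde\varphi$ clipped to $[-12H/\delta,12H/\delta]$. Clipping occurs only when $a>\delta/10$. It therefore changes the mean by at most $2dH\delta^{-\ell}e^{-n\delta^2/50}\le2dHe^{-n\delta^2/100}$, which proves the bias bound. Finally, $\abs{\hat\varphi-\varphi(x)}\le C(a+n^{-1/2})$ always holds: by the last display if $a\le\delta/10$, and by boundedness otherwise. The tail bound follows from that of $a$. $\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first analyze the algorithm on a given ladder. We then give a procedure that produces, near almost every point, either a selection resting on itself or a ladder together with a matching lower bound.

\subsection{The gap of the algorithm}\label{app:alg}
Take a ball around $\pi_0$ so small that Lemma \ref{lem:est} applies to all the estimates, that $\abs{\varphi_g}\le1/8$, and that each $\psi^j$ is bounded away from zero on $T_j$. Let $\pi$ lie in this ball.

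In Step 2, a negative entry has probability $O(e^{-cw})$, and the estimates are bounded. Given the level $j$, this step therefore contributes $\psi^j(\pi)+O(e^{-cw})$ to the law of the strategy.

In Step 4, with probability $1-O(e^{-cwh^2})$ we have $\abs{\hat\varphi_s-\varphi_g(\pi)}<h/2$ for all $s$. Then $0<\tau_1<\cdots<\tau_n<1$. Put $\tau_0=0$ and $\tau_{n+1}=1$. When $\tau_s<V\le\tau_{s+1}$, each user plays the value taken by its coordinate at its last change up to index $s$, so the joint strategy is $m^s$. On this event, the conditional law of the strategy given the data is $\sum_{s=0}^n(\tau_{s+1}-\tau_s)e_{m^s}$. This expression is affine in the estimates, which are bounded and have bias $O(e^{-cw})$. Hence, given the pair $g$, the strategy has law
\begin{equation}\label{eq:switch}
\frac{e_m+e_{m'}}2+\varphi_g(\pi)(e_m-e_{m'})+h\nu_g
\end{equation}
up to an error $O(e^{-cwh^2})$.

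In Step 3, the outcome is the one obtained with exact thresholds, unless $V$ falls between the exact threshold and that of some user. By Lemma \ref{lem:est}, this has probability $O(w^{-1/2})$. So \eqref{eq:switch} holds with error $O(w^{-1/2})$.

Combining these with \eqref{eq:decomp} and \eqref{eq:psi}, the law of the strategy is
\[
\sum_{j=1}^Ja_j\Big(\theta^j(\pi)+\eta h\sum_{g\in G_j}\nu_g-\eta\sum_{g\in G_{j+1}}\nu_g\Big)+O\big(a_1w^{-1/2}+e^{-cwh^2}\big).
\]
The terms in $\nu_g$ cancel, because $ha_j=a_{j-1}$ for $j\ge2$ and $\nu_g=0$ on $G_1$. The vector $\sum_ja_j\theta^j(\pi)$ lies in the convex set $\mathcal{O}(\pi)$, and $a_1\le h^{J-1}$. Taking $h$ to be a large multiple of $\sqrt{(\log w)/w}$ gives
\begin{equation}\label{eq:local}
\gap\le Cw^{-J/2}(\log w)^{(J-1)/2}
\end{equation}
on the ball. The finitely many $w$ for which $h>1/(4F)$ are absorbed in $C$.

In the variant for a selection resting on itself, the terms $h\nu_g$ cancel within the single level. Step 3 is not used and $h$ is constant, so the gap is at most $Ce^{-cw}$.

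\subsection{Families of polytopes}
A \emph{family} is a map $P(\pi)=\{\theta:M(\pi)\theta\le b(\pi)\}$, where $M$ and $b$ have polynomial entries and the system includes the inequalities defining $\mathcal{S}$. It is \emph{regular} on a ball if each minor of $[M\ b]$ is identically zero or nowhere zero there. A regular family has two properties.

\textbf{(P1)} Either $P(\pi)$ is empty throughout the ball, or it is the convex hull of points $v_1(\pi),\ldots,v_n(\pi)$ that are rational, analytic, and of constant support. Moreover, $\dim P(\pi)$ is constant.

Indeed, the vertices are the feasible solutions of nonsingular $F\times F$ subsystems. The slack of any row at such a solution is, up to sign, a ratio of minors, so its sign is constant. The affine hull is cut out by the rows that are tight at all vertices, and these rows have constant rank. We write $T(P)$ for the union of the supports of the $v_a$, and $\bar v$ for their average.

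\textbf{(P2)} For $\theta\in\mathcal{S}$ and $\pi$ in a compact subset of the ball, $\min\{1,\dist(\theta,P(\pi))\}$ is at most $C$ times the largest violation by $\theta$ of a row of the system. The distance to the empty set is infinite.

For an empty family this follows from compactness. Otherwise it is Hoffman's bound \cite{hoffman}, and we check that the constant is uniform. Let $\theta'$ be the projection of $\theta$ on $P(\pi)$. Then $\theta-\theta'=M_I^{T}y$, where $y\ge0$ and the rows $I$ are linearly independent and tight at $\theta'$. Some maximal minor of $M_I$ is nonzero, hence bounded away from zero on the compact set, so $\norm{y}_1\le C\norm{\theta-\theta'}$. The claim follows from $\norm{\theta-\theta'}^2=y\cdot(M_I\theta-b_I)$.

We will repeatedly require finitely many rational functions to be identically zero or nowhere zero. Each time, we remove a closed null set, cover the rest by countably many balls, and continue in each ball separately. We call this \emph{localizing}. It is done a bounded number of times in succession, so only a null set is lost in all.

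First localize so that the feasible set of $\mathbf{LP}_\pi$ is regular, and discard the balls on which it is empty. Localize again so that the costs of its vertices keep the same order. Then $p^{(opt)}$ is rational with a nonvanishing denominator. Adding the row $r_{0,\pi}\cdot\theta\le p^{(opt)}(\pi)$ and clearing the denominator makes $\mathcal{O}$ a family. Localize so that it is regular.

\subsection{The reduction procedure}
Put $P_1=\mathcal{O}$. Stage $j$ starts from a nonempty regular family $P_j$. Let $\Gamma_j\theta$ be the vector of the masses $\theta[A]$, where $A$ runs over the components of $T(P_j)$. Within a stage we write $\Gamma=\Gamma_j$.

Given a nonempty regular family $P\subseteq P_j$, let $E(\pi)$ be the linear span of $\Gamma P(\pi)$. It is spanned by the rational vectors $\Gamma v_a(\pi)$. After localizing, it has constant dimension, and by Cramer's rule $E(\pi)^\perp$ has a basis of polynomial vectors $u_l(\pi)$. Define the \emph{cut} of $P$ by
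\begin{equation}\label{eq:cut}
P'(\pi)\triangleq\{\theta\in P(\pi):u_l(\pi+v)\cdot\Gamma\theta=0\text{ for all }l\text{ and all }v\in L\}.
\end{equation}
The new condition says that the coefficients of certain polynomials in $v\in L$ vanish. These are finitely many linear equations in $\theta$ whose coefficients are polynomial in $\pi$. So $P'$ is a family, and we localize to make it regular. Since $P'(\pi)$ is the intersection of $P(\pi)$ with a linear space, either $P'=P$ throughout the ball, or the dimension drops throughout the ball. Here the empty set has dimension $-1$.

Stage $j$ applies cuts repeatedly, starting from $P_j$, until the family is empty or a cut leaves it unchanged. The result is $P_{j+1}$. The procedure stops if $P_{j+1}$ is empty or equals $P_j$. Otherwise the dimension has dropped, so the total number of cuts is bounded in terms of $F$. Thus almost every point of $\Pi_{\rm feas}$ lies in a \emph{final ball} $B_1$, on which the procedure has stopped and all its families are regular.

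\textbf{Claim:} If $P_{j+1}$ is nonempty, then near every $\pi_0\in B_1$ there is a selection $\theta$ with support $T(P_{j+1})$ such that $\Gamma_j\theta$ is constant along $L$.

To prove this, let $P=P_{j+1}$, which is unchanged by a cut of stage $j$. By \eqref{eq:cut}, $E(\pi)\subseteq E(\pi')$ whenever $\pi,\pi'\in B_1$ and $\pi-\pi'\in L$. Hence
\[
g(\pi)\triangleq\Gamma\bar v(\sigma\pi)-\Gamma\bar v(\pi)\in E(\pi),\qquad g(\pi_0)=0.
\]
Near $\pi_0$, a fixed subset of the vectors $\Gamma v_a(\pi)$ is a basis of $E(\pi)$. So $g=\sum_ay_a\Gamma v_a$, with analytic coefficients $y_a$ that vanish at $\pi_0$. The entries of each $\Gamma v_a$ sum to one and those of $g$ sum to zero, so $\sum_ay_a=0$. Near $\pi_0$, the point $\theta=\sum_a(1/n+y_a)v_a$ is thus a convex combination of the $v_a$ with positive weights. It is a selection with support $T(P)$, and $\Gamma\theta(\pi)=\Gamma\bar v(\sigma\pi)$. This proves the claim.

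If the procedure stops with $P_{j+1}=P_j$, the claim gives a selection resting on itself, and $\kappa=\infty$ on $B_1$. Otherwise it stops with $P_{J+1}$ empty, for some $J\ge1$. The average of the vertices of $P_1$, followed by the selections that the claim gives for $P_2,\ldots,P_J$, is then a ladder of height $J$ near any point of $B_1$.

\subsection{The lower bound}\label{app:low}
Suppose that $P_{J+1}$ is empty. We prove \eqref{eq:lower}, with $J$ in place of $\kappa$, for every ball $B\subseteq B_1$. Shrinking $B$, we may assume that its closure lies in $B_1$. Fix a $w$-window policy $f$. Write $\theta(\pi)=\theta_f(\pi)$ and $\epsilon_P(\pi)=\min\{1,\dist(\theta(\pi),P(\pi))\}$. We show that, for $j\le J$ and concentric balls $B''\subsetneq B'\subseteq B$,
\begin{equation}\label{eq:stage}
\int_{B''}\epsilon_{P_{j+1}}\le CX,\qquad\text{where }X\triangleq\sqrt w\int_{B'}\epsilon_{P_j}.
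\end{equation}

First we bound the variation of $\Gamma\theta$, where $\Gamma=\Gamma_j$. The mass of $\theta(\pi)$ outside $T(P_j)$ is at most $C\epsilon_{P_j}(\pi)$. For $v\in L$, divide the segment from $\pi$ to $\pi+v$ into $n=\lceil C\sqrt w\rceil$ equal parts. Each part is short enough for Lemma \ref{lem:coord}, applied to $w$ slots. If the segment lies in $B'$, we obtain
\[
\norm{\Gamma\theta(\pi+v)-\Gamma\theta(\pi)}\le C\sum_{s=0}^n\epsilon_{P_j}(\pi+sv/n).
\]
Hence, for any ball $\tilde B$ such that $\tilde B$ and $\tilde B+v$ lie in $B'$,
\begin{equation}\label{eq:variation}
\int_{\tilde B}\norm{\Gamma\theta(\pi+v)-\Gamma\theta(\pi)}\,d\pi\le CX.
\end{equation}

Next we show that a cut costs only a constant factor. Let $P'$ be the cut of $P$ in stage $j$, and suppose that $\int_{\hat B}\epsilon_P\le CX$ for a concentric ball $\hat B\subseteq B'$. Let $\tilde B$ be the concentric ball whose radius is smaller by some $\delta>0$. Take $\pi\in\tilde B$ and $v\in L$ with $\norm{v}<\delta$. Since $u_l(\pi+v)$ is orthogonal to $\Gamma P(\pi+v)$,
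\[
\abs{u_l(\pi+v)\cdot\Gamma\theta(\pi)}\le C\norm{\Gamma\theta(\pi+v)-\Gamma\theta(\pi)}+C\epsilon_P(\pi+v).
\]
Average over these $v$ and integrate over $\pi\in\tilde B$. By \eqref{eq:variation}, the right side gives at most $CX$. For fixed $\pi$, the left side is the absolute value of a polynomial in $v$ of bounded degree. All norms on such polynomials are equivalent, so its average is at least $c$ times the largest absolute value of a coefficient. These absolute values are the violations by $\theta(\pi)$ of the new equations in \eqref{eq:cut}. The old rows are violated by at most $C\epsilon_P(\pi)$. Thus (P2) gives $\int_{\tilde B}\epsilon_{P'}\le CX$.

The hypothesis holds for $P=P_j$ and $\hat B=B'$. Applying this step to each of the boundedly many cuts of the stage, with $\delta$ small enough, proves \eqref{eq:stage}.

By (P2), $\epsilon_{P_1}\le C\,\gap_f$ on $B$, while $\epsilon_{P_{J+1}}$ is identically one. Applying \eqref{eq:stage} for $j=1,\ldots,J$ along a fixed decreasing sequence of concentric balls gives $c\le Cw^{J/2}\int_B\gap_f$, as required.

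\subsection{Parts A and B}
In the case just treated, a ladder of height $J+1$ at a point of $B_1$ would give \eqref{eq:local} with $J+1$ on a small ball. For large $w$ this contradicts the lower bound. Hence $\kappa=J$ on $B_1$. So $\kappa$ is constant on every final ball, and \eqref{eq:lower} holds there when $\kappa$ is finite.

By Appendix \ref{app:alg}, each point of a final ball has a neighborhood, inside that ball, on which a local algorithm satisfies \eqref{eq:upper}. Consider the maximal open dyadic cubes that are contained in one of these neighborhoods. They are disjoint, and their union $\Pi^*$ contains almost every point of $\Pi_{\rm feas}$. Assign to each cube the algorithm of one neighborhood containing it.

In the policy $f_w$, each user averages over its window a bounded unbiased estimate of $\pi$, which exists by \textbf{Assumption 1}. It follows the algorithm of the cube containing this average, and acts arbitrarily if there is none. Let $B_0$ be a ball whose closure lies in a cube. For $\pi\in B_0$, Hoeffding's inequality shows that all users choose that cube with probability at least $1-Ce^{-cw}$. The law of the strategy is therefore within $Ce^{-cw}$ of that of the local algorithm. This proves Parts A and B.

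\subsection{Part C}
Users 1 and 2 have trivial local states and the action set $\{1,\ldots,J\}\times\{0,1\}$. User 3 has a single action and a state $\omega\in\{0,1\}$, with $x=\pi(1)$. Under independent erasures only single users are informed, and $Z$ is constant. Consider the joint actions
\[
\mathsf{a}_j=((j,0),(j,0)),\quad\mathsf{c}_j=((j,1),(j,1))\quad(j\ge1),\qquad\mathsf{b}_j=((j,1),(j,0))\quad(j\ge2).
\]
Among these, the only adjacent pairs are $\{\mathsf{a}_j,\mathsf{b}_j\}$ and $\{\mathsf{b}_j,\mathsf{c}_j\}$. Give them cost zero, and give all other joint actions cost one. Require each of
\[
(1-\omega)\mathbf{1}\{\alpha=\mathsf{a}_j\}-\omega\mathbf{1}\{\alpha=\mathsf{c}_j\}\quad(j\ge1),\qquad\mathbf{1}\{\alpha=\mathsf{b}_j\}-\mathbf{1}\{\alpha\in\{\mathsf{a}_{j-1},\mathsf{c}_{j-1}\}\}\quad(j\ge2)
\]
to have mean zero. Each equation is a pair of inequality constraints, which can be rescaled to $[0,1]$. The optimal solutions are exactly
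\[
\theta_{\mathsf{a}_j}=xz_j,\qquad\theta_{\mathsf{c}_j}=(1-x)z_j,\qquad\theta_{\mathsf{b}_j}=z_{j-1},
\]
with $z\ge0$ and $2(z_1+\cdots+z_{J-1})+z_J=1$.

Let $\theta^j$ correspond to a constant vector $z$ with $z_l>0$ exactly for $l\ge j$. The components of its support are $\{\mathsf{a}_j\}$, $\{\mathsf{c}_j\}$ and the sets $\{\mathsf{a}_l,\mathsf{b}_l,\mathsf{c}_l\}$ for $l>j$. Their masses under $\theta^{j+1}$ do not depend on $x$. Hence $\theta^1,\ldots,\theta^J$ is a ladder.

Conversely, we show by induction that the $j$-th member of any ladder has $z_1=\cdots=z_{j-1}=0$. Suppose this holds for some $j\le J$. The support of that member contains no $\mathsf{b}_j$, so $\mathsf{a}_j$ and $\mathsf{c}_j$ are isolated in it or absent. For the next member, $z_1,\ldots,z_{j-1}$ vanish by the inclusion of supports, and both $xz_j(x)$ and $(1-x)z_j(x)$ are constant. This forces $z_j=0$. A member of index $J+1$ would have $z=0$, which is impossible. Thus $\kappa=J$. $\blacksquare$

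\section{Proof of Theorem \ref{thm:drift}}\label{app:drift}
Take $B$ with closure in the ball $B_0$ constructed for Theorem \ref{thm:main}.

For Part A, run $f_w$. Each state law in the window is within $(w+D)\Delta$ of $\pi_t$. So $\theta_t$ is within $Cw(w+D)\Delta$ of $\theta_{f_w}(\pi_t)$, and the gap is at most $Ce^{-cw}+Cw(w+D)\Delta$. Choose $w$ to be a large multiple of $\log(1/\Delta)$.

For Part B, (P1) shows that the solution $\theta^*(\pi)$ is unique and analytic on $B_0$, with a constant support $T$. It is the only selection. A ladder of height two would make it rest on itself, so $\kappa=1$.

For the upper bound, user $i$ averages its unbiased estimates over a window and projects the result onto the closure of $B$, obtaining $\hat\pi_i$. Then $\mathbb{E}\norm{\hat\pi_i-\pi_t}\le C(w^{-1/2}+(w+D)\Delta)$. The user applies the inverse distribution function of $\theta^*(\hat\pi_i)$ to a shared uniform variable, and plays its own coordinate of the resulting strategy. Since $\theta^*$ is Lipschitz, the outcome differs from the one obtained with $\theta^*(\pi_t)$ with probability at most $C(w^{-1/2}+(w+D)\Delta)$. Take $w=\lceil\Delta^{-2/3}\rceil$.

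For the lower bound, note that $\theta^*$ does not rest on itself. So there are a component $A$ of $T$, a point $\pi\in B$ and a unit vector $v\in L$ such that $\theta^*(\cdot)[A]$ has a nonzero derivative at $\pi$ in the direction $v$. Let $n=\lfloor\delta\Delta^{-2/3}\rfloor$ for a small constant $\delta>0$, and let $t\ge n$. Up to slot $t$, compare the sequences
\[
\pi_s=\pi,\qquad\pi_s'=\pi+\max\{s-t+n,0\}\,\Delta v .
\]
For small $\Delta$ both are admissible, and $\sum_{s\le t}\norm{\pi_s-\pi_s'}^2\le n^3\Delta^2\le\delta^3$. Let a causal policy have the strategy laws $\theta,\theta'$ in slot $t$ under the two sequences, and let $\epsilon$ be the larger of the two gaps. By (P2), $\theta$ and $\theta'$ are within $C\epsilon$ of $\theta^*(\pi)$ and $\theta^*(\pi+n\Delta v)$. In particular, they put mass at most $C\epsilon$ outside $T$. Lemma \ref{lem:coord} now gives
\[
c\,n\Delta\le\abs{\theta^*(\pi+n\Delta v)[A]-\theta^*(\pi)[A]}\le C\epsilon .
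\]
Hence $\epsilon\ge c\Delta^{1/3}$ for every $t\ge n$. $\blacksquare$

\end{document}
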